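\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Rank}{Rank}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cJ}{\mathcal{J}}

\title{Symmetrizable systems: an exact rank test, signatures and limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A square linear system is symmetrizable if a constant similarity transformation makes its transfer function symmetric. We give a closed-form rank test that is necessary and sufficient for this property, with no assumption on eigenvalues. For minimal realizations with rational entries, we compute all attainable internal and external signatures, each with a certificate, in deterministic polynomial time. Symmetrizable systems with $n\geq1$ states and $m$ inputs have codimension $(n-1)(m-1)$. Finally, we characterize the stable systems at zero $H_\infty$ distance from the symmetrizable ones, and prove that recognizing them is NP-hard.
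\end{abstract}

\section{Introduction}
A system with an $m\times m$ transfer function $H(s)$ is symmetric, or reciprocal, if
\begin{equation}\label{eq:sym}
H(s)\Sigma_e=\Sigma_eH^\top(s)
\end{equation}
for a diagonal matrix $\Sigma_e$ with diagonal entries $\pm1$. Such systems have structured realizations~\cite{Willems,SSC}, and some of their optimal control problems have explicit solutions~\cite{PBR}. Taghavian and Sj\"olund~\cite{TS} observed that these benefits extend to every system $G(s)$ for which
\begin{equation}\label{eq:K}
H(s)=K^{-1}G(s)K
\end{equation}
is symmetric for some constant real $K$. They called such systems symmetrizable.

Theorem~1 of~\cite{TS} characterizes symmetrizability by the existence of a non-singular matrix in a linear space, which is a non-convex condition. Theorem~2 there is a Khatri-Rao rank condition that is only necessary. Exact tests are given in two cases. Complete symmetry is decided by a semidefinite program. When the system matrix has real distinct eigenvalues, the attainable signatures are found from up to $2^{n+m}$ linear programs, where $n$ is the order of the system. Approximation by a nearest symmetrizable system is left open.

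The closest result outside control theory is due to Ivanyos and Qiao~\cite{IQ}. They decide in deterministic polynomial time whether a tuple of matrices can be made symmetric by common invertible left and right factors. Applied to the Markov parameters together with the identity, this decides symmetrizability. Thus polynomial-time decidability is already known, although that result gives neither a closed-form condition nor the attainable signatures. Complete invariants for the related problem of simultaneous similarity are studied in~\cite{DKMV,BF}. Similarity of $G$ and $G^\top$, however, does not imply symmetrizability (Section~\ref{ex:parity}).

In this paper, we replace the Khatri-Rao condition by an exact one. It consists of one rank equality and $\lfloor(m+4)/8\rfloor$ determinant conditions, none of which can be dropped (Theorem~\ref{thm:rank}). For rational data, it places symmetrizability in the parallel complexity class NC. We also find the codimension of the symmetrizable systems (Theorem~\ref{thm:codim}). We then solve the non-convex problem with prescribed signatures in polynomial time, for every rational minimal realization (Theorem~\ref{thm:sig}). Lastly, we describe the stable limits of symmetrizable systems (Theorem~\ref{thm:closure}) and show that, unless $\mathrm P=\mathrm{NP}$, the $H_\infty$ distance to the symmetrizable systems cannot be approximated within any factor in polynomial time (Theorem~\ref{thm:hard}).

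Sections~\ref{sec:pre} and~\ref{sec:tuples} collect notation and algebraic background. Section~\ref{sec:rank} contains the rank test, Section~\ref{sec:sig} treats signatures, and Section~\ref{sec:near} treats approximation. Examples and conclusions follow in Sections~\ref{sec:ex} and~\ref{sec:conc}.

\section{Notation and preliminaries}\label{sec:pre}
Transposition never includes complex conjugation. A projection is an idempotent matrix, and $e_j$ is the $j$th coordinate vector. The signature $i(S)$ of a real symmetric matrix is the number of its positive eigenvalues minus the number of its negative ones.

A \emph{tuple} of size $N$ is a finite list $\bM=(M_k)_k$ of real or complex $N\times N$ matrices. Transposes, direct sums and similarity transformations act on all members at once. We write $\Hom(\bL,\bM)=\{X\mid M_kX=XL_k\text{ for all }k\}$ and attach to $\bM$ the linear spaces
\begin{align*}
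\cC&=\{E\mid M_kE=EM_k\text{ for all }k\},\\
\cX_\pm&=\{X=\pm X^\top\mid M_kX=XM_k^\top\text{ for all }k\},\\
\cY_\pm&=\{Y=\pm Y^\top\mid YM_k=M_k^\top Y\text{ for all }k\}.
\end{align*}

\begin{definition}
A \emph{symmetrizer} of $\bM$ is a non-singular element of $\cX_+$. A tuple is \emph{symmetrizable} if it has a symmetrizer.
\end{definition}

For a real tuple, the complex versions of these spaces have real bases. Since the determinant is a polynomial, a real symmetrizer exists whenever a complex one does.

A change of basis acts by $M_k\mapsto S^{-1}M_kS$, $X\mapsto S^{-1}XS^{-\top}$ and $Y\mapsto S^\top YS$. Suppose that $F_1,\dots,F_r\in\cC$ are mutually annihilating projections with sum $I$, and that $F_jX=XF_j^\top$ for all $j$. Then $\bM$ and $X$ are block diagonal in a basis adapted to the spaces $\col(F_j)$. So is $Y$, if $YF_j=F_j^\top Y$ for all $j$.

We also recall that the spectral projections of a matrix $E$ are polynomials in $E$. If $E$ is non-singular, it has a square root that is a polynomial in $E$. This polynomial can be taken real if $E$ is real and has no negative real eigenvalue.

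Throughout, $G(s)=C(sI-A)^{-1}B+D$ is a real minimal realization with $n\geq1$ states and $m\geq 1$ inputs and outputs. We use the two tuples
$$
\mathbf G=(D,CB,CAB,\dots,CA^{n-1}B),\qquad \mathbf P=(P,\Pi),
$$
where
$$
P=\begin{bmatrix}A&B\\C&D\end{bmatrix},\qquad \Pi=0_n\oplus I_m.
$$
The space $\cX_+$ of $\mathbf P$ consists of the symmetric matrices $Q=Q_{11}\oplus Q_{22}$ with $PQ=QP^\top$. For real $Q$ we put $\sigma(Q)=(i(Q_{11}),i(Q_{22}))$.

A realization with system matrix $\hat P$ is symmetric if $\Sigma\hat P=\hat P^\top\Sigma$, where $\Sigma=(-\Sigma_i)\oplus\Sigma_e$ is diagonal with diagonal entries $\pm1$. We call the pair $(-i(\Sigma_i),i(\Sigma_e))$ \emph{attainable} if it arises from a symmetric minimal realization of some system~\eqref{eq:K}.

\begin{proposition}[{\cite[Theorem 1 and its proof]{TS}}]\label{prop:TS}
The system $G$ is symmetrizable if and only if $\mathbf P$ is. The attainable pairs are the values of $\sigma$ on the real symmetrizers $Q$ of $\mathbf P$. A state transformation $T$ and a gain $K$ are obtained from any factorizations $Q_{11}=-T\Sigma_iT^\top$ and $Q_{22}=K\Sigma_eK^\top$.
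\end{proposition}

With $X=K\Sigma_eK^\top$, equations \eqref{eq:sym}--\eqref{eq:K} read $G(s)X=XG^\top(s)$. By the Cayley--Hamilton theorem, $G$ is therefore also symmetrizable if and only if $\mathbf G$ is.

A tuple of positive size is \emph{indecomposable} if it is not similar to a direct sum of two tuples of positive size.

\begin{proposition}[{Krull--Schmidt and Fitting; see \cite[\S19]{Lam}}]\label{prop:KS}
Over $\R$ or $\C$, every tuple is similar to a direct sum of indecomposable tuples, which are unique up to order and similarity. Let $\bL$ be indecomposable over $\C$, of size $d$. Then every $E\in\Hom(\bL,\bL)$ has the single eigenvalue $\chi(E)=\tr(E)/d$, and $\chi$ is multiplicative on $\Hom(\bL,\bL)$. If $\bL'$ is indecomposable and not similar to $\bL$, then $\chi(XY)=0$ for all $X\in\Hom(\bL',\bL)$ and $Y\in\Hom(\bL,\bL')$.
\end{proposition}

\section{Symmetrizable tuples}\label{sec:tuples}
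In this section we work over $\C$. The material belongs to the classical theory of forms on modules~\cite{QSS,Ser}. We derive it in the explicit form that the rank test needs.

After a change of basis,
$$
\bM=\bigoplus_\alpha I_{\mu_\alpha}\otimes\bL_\alpha,
$$
where the $\bL_\alpha$ are pairwise non-similar indecomposable tuples of sizes $d_\alpha$. By allowing $\mu_\alpha=0$, we may assume that each $\alpha$ has a partner $\alpha^*$ for which $\bL_{\alpha^*}^\top$ is similar to $\bL_\alpha$. We choose non-singular matrices $J_\alpha\in\Hom(\bL_{\alpha^*}^\top,\bL_\alpha)$ as follows.

If $\alpha\neq\alpha^*$, we arrange that $J_{\alpha^*}=J_\alpha^\top$, and set $\nu_\alpha=0$ and $\eta_\alpha=1$.

If $\alpha=\alpha^*$, take any non-singular $J\in\Hom(\bL_\alpha^\top,\bL_\alpha)$. Its symmetric and skew-symmetric parts $J_\pm$ lie in the same space, and $\chi(J_+J^{-1})+\chi(J_-J^{-1})=1$. Hence one of them is non-singular. We call it $J_\alpha$ and define $\nu_\alpha=\eta_\alpha=\pm1$ by $J_\alpha^\top=\nu_\alpha J_\alpha$. This sign, an analogue of the Frobenius--Schur indicator, depends only on $\bL_\alpha$. Indeed, non-singular elements $J'$ and $J''$ of opposite symmetry would give a non-singular $J'J''^{-1}\in\Hom(\bL_\alpha,\bL_\alpha)$ of trace zero.

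In all cases $J_\alpha^\top=\eta_\alpha J_{\alpha^*}$. Moreover,
\begin{equation}\label{eq:four}
\nu_\alpha=-1\quad\Longrightarrow\quad d_\alpha\geq4.
\end{equation}
To see this, note that $d_\alpha$ is even and that $LJ_\alpha$ is skew-symmetric for every member $L$ of $\bL_\alpha$. If $d_\alpha=2$, every $L$ would be scalar and $\bL_\alpha$ would be decomposable.

Index the blocks of a matrix by pairs $\alpha p$ with $1\leq p\leq\mu_\alpha$. For $E\in\cC$, $X\in\cX_\pm$ and $Y\in\cY_\pm$, define the \emph{reductions}
$$
[E]_\alpha=\bigl(\chi(E_{\alpha p,\alpha q})\bigr)_{p,q},\quad
[X]_\alpha=\bigl(\chi(X_{\alpha p,\alpha^*q}J_\alpha^{-1})\bigr)_{p,q},\quad
[Y]_\alpha=\bigl(\chi(J_\alpha Y_{\alpha^*q,\alpha p})\bigr)_{q,p}.
$$
Their sizes are $\mu_\alpha\times\mu_\alpha$, $\mu_\alpha\times\mu_{\alpha^*}$ and $\mu_{\alpha^*}\times\mu_\alpha$, respectively.

\begin{lemma}\label{lem:red}
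The reductions have the following properties.
\begin{enumerate}
\item[(a)] $[EE']_\alpha=[E]_\alpha[E']_\alpha$ and $[XY]_\alpha=[X]_\alpha[Y]_\alpha$.
\item[(b)] $\tr E=\sum_\alpha d_\alpha\tr[E]_\alpha$ and $\det E=\prod_\alpha(\det[E]_\alpha)^{d_\alpha}$.
\item[(c)] Every family $([E]_\alpha)_\alpha$ occurs. For $\epsilon=\pm1$, the reductions of $\cX_\epsilon$ are exactly the families with $[X]_{\alpha^*}=\epsilon\eta_\alpha[X]_\alpha^\top$. The same holds for $\cY_\epsilon$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), expand the block products and apply Proposition~\ref{prop:KS}. Terms that pass through a summand not similar to $\bL_\alpha$ contribute zero, and $\chi$ is multiplicative on the other terms.

The trace formula in (b) is the definition of $\chi$. Applied to all powers of $E$, it shows that $E$ and $\bigoplus_\alpha[E]_\alpha\otimes I_{d_\alpha}$ have the same characteristic polynomial.

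The relation in (c) follows from
$$
\tr(X_{\alpha^*q,\alpha p}J_{\alpha^*}^{-1})
=\epsilon\tr(J_{\alpha^*}^{-\top}X_{\alpha p,\alpha^*q})
=\epsilon\eta_\alpha\tr(X_{\alpha p,\alpha^*q}J_\alpha^{-1}),
$$
and from the same computation for $Y$. Conversely, given families are realized by placing $[E]_\alpha\otimes I$ in position $(\alpha,\alpha)$ of $E$, $[X]_\alpha\otimes J_\alpha$ in position $(\alpha,\alpha^*)$ of $X$, and $[Y]_\alpha\otimes J_\alpha^{-1}$ in position $(\alpha^*,\alpha)$ of $Y$, with zeros elsewhere.
\end{proof}

\begin{proposition}[cf.~\cite{QSS,Ser}]\label{prop:mult}
The tuple $\bM$ is symmetrizable if and only if $\mu_\alpha=\mu_{\alpha^*}$ for every $\alpha$, and $\mu_\alpha$ is even whenever $\nu_\alpha=-1$.
\end{proposition}
\begin{proof}
If $X$ is a symmetrizer, then $Y=X^{-1}\in\cY_+$ and $[X]_\alpha[Y]_\alpha=I$. Hence $\mu_\alpha\leq\mu_{\alpha^*}$ for all $\alpha$, which forces equality. If $\nu_\alpha=-1$, then $[X]_\alpha$ is non-singular and skew-symmetric, so its size is even. Conversely, the conditions allow all $[X]_\alpha$ to be chosen non-singular, and the construction in Lemma~\ref{lem:red} then gives a symmetrizer.
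\end{proof}

Thus the symmetrizable tuples are the direct sums of pieces $\bL_\alpha$ with $\nu_\alpha=1$ and pieces $\bL_\alpha\oplus\bL_{\alpha^*}$ with $\nu_\alpha\neq1$. We call the number of pieces the \emph{length}. It is additive over direct sums of symmetrizable tuples, and for real tuples it is always computed over $\C$. Proposition~\ref{prop:mult} also gives \emph{cancellation}: if $\bM\oplus\bM'$ and $\bM'$ are symmetrizable, then so is $\bM$.

\section{Symmetrizability}\label{sec:rank}
We now test the conditions of Proposition~\ref{prop:mult} without finding the decomposition. Take the spaces attached to the tuple $\mathbf G$ of $m\times m$ Markov parameters. Choose any real bases $(E_a)$ of $\cC$, $(X_a^\pm)$ of $\cX_\pm$ and $(Y_b^\pm)$ of $\cY_\pm$, and form the matrices
$$
\Gamma_0=\bigl(\tr E_aE_b\bigr)_{a,b},\qquad
\Gamma_\pm=\bigl(\tr X_a^\pm Y_b^\pm\bigr)_{a,b}.
$$
Let $\Gamma_\pm^\dagger$ be any matrices with $\Gamma_\pm\Gamma_\pm^\dagger\Gamma_\pm=\Gamma_\pm$, such as the pseudoinverses, and put
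$$
\Omega_\pm=\sum_{a,b}(\Gamma_\pm^\dagger)_{ba}\,X_a^\pm Y_b^\pm\in\R^{m\times m}.
$$
Empty sums and ranks of empty matrices are zero.

\begin{theorem}\label{thm:rank}
The system $G$ is symmetrizable if and only if
\begin{equation}\label{eq:rank}
\Rank\Gamma_++\Rank\Gamma_-=\Rank\Gamma_0
\end{equation}
and
\begin{equation}\label{eq:det}
\det\bigl((k+1)\Omega_+-k\Omega_-\bigr)\neq0\quad\text{for all integers $k\geq0$ with }8k+4\leq m.
\end{equation}
\end{theorem}
\begin{proof}
A complex change of basis leaves $\Gamma_0$ and $\Gamma_\pm$ unchanged and transforms $\Omega_\pm$ by a common similarity. We may therefore use the notation of Section~\ref{sec:tuples} with $\bM=\mathbf G$.

Fix $\epsilon=\pm1$. By Lemma~\ref{lem:red}, for $X\in\cX_\epsilon$ and $Y\in\cY_\epsilon$,
\begin{equation}\label{eq:pair}
\tr XY=\sum_\alpha d_\alpha\tr\bigl([X]_\alpha[Y]_\alpha\bigr).
\end{equation}
This is a pairing between the two spaces of reductions, and it splits over the sets $\{\alpha,\alpha^*\}$. We exhibit dual bases $(\xi_c)$ and $(\upsilon_c)$ for each part.

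If $\alpha\neq\alpha^*$, then $[X]_\alpha$ and $[Y]_\alpha$ are arbitrary and determine the components at $\alpha^*$. Together they contribute $2d_\alpha\tr([X]_\alpha[Y]_\alpha)$ to~\eqref{eq:pair}. Dual bases are given by the $\alpha$-components $e_pe_q^\top$ and $e_qe_p^\top/(2d_\alpha)$. Their products sum to $\mu_{\alpha^*}I/(2d_\alpha)$. The same holds with $\alpha$ and $\alpha^*$ exchanged.

If $\alpha=\alpha^*$, both reductions range over the symmetric matrices when $\epsilon\nu_\alpha=1$, and over the skew-symmetric matrices otherwise. Take for $\xi_c$ the matrices $(e_pe_q^\top+\epsilon\nu_\alpha e_qe_p^\top)/\sqrt2$ with $p<q$, together with the $e_pe_p^\top$ in the symmetric case. Then $\upsilon_c=\xi_c^\top/d_\alpha$, and the products sum to $(\mu_\alpha+\epsilon\nu_\alpha)I/(2d_\alpha)$.

In particular, the pairing of reductions is non-degenerate. So $\Rank\Gamma_\epsilon$ is the dimension of the space of reductions of $\cX_\epsilon$. These two dimensions add up to $\sum_\alpha\mu_\alpha\mu_{\alpha^*}$. Lemma~\ref{lem:red} similarly gives $\Rank\Gamma_0=\sum_\alpha\mu_\alpha^2$. Therefore
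\begin{equation}\label{eq:defect}
\Rank\Gamma_0-\Rank\Gamma_+-\Rank\Gamma_-=\tfrac12\sum_\alpha(\mu_\alpha-\mu_{\alpha^*})^2.
\end{equation}

Next, writing $[X]$ for the whole family of reductions, we claim that
\begin{equation}\label{eq:tensor}
\sum_{a,b}(\Gamma_\epsilon^\dagger)_{ba}\,[X_a^\epsilon]\otimes[Y_b^\epsilon]=\sum_c\xi_c\otimes\upsilon_c
\end{equation}
in the tensor product of the two spaces of reductions. Pair the first factor with $[Y_l^\epsilon]$ and the second with $[X_j^\epsilon]$. The left side gives $(\Gamma_\epsilon\Gamma_\epsilon^\dagger\Gamma_\epsilon)_{jl}$ and the right side gives $(\Gamma_\epsilon)_{jl}$, which are equal. These reductions span their spaces and the pairing is non-degenerate, so \eqref{eq:tensor} follows.

Multiplying the $\alpha$-components of the two factors in~\eqref{eq:tensor} yields
$$
[\Omega_\epsilon]_\alpha=\frac{\mu_{\alpha^*}+\epsilon\nu_\alpha}{2d_\alpha}\,I.
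$$
Hence, by Lemma~\ref{lem:red}(b),
\begin{equation}\label{eq:product}
\det\bigl((k+1)\Omega_+-k\Omega_-\bigr)
=\prod_{\alpha:\,\mu_\alpha>0}\left(\frac{\mu_{\alpha^*}+(2k+1)\nu_\alpha}{2d_\alpha}\right)^{\mu_\alpha d_\alpha}.
\end{equation}

By~\eqref{eq:defect}, condition~\eqref{eq:rank} says that $\mu_\alpha=\mu_{\alpha^*}$ for all $\alpha$. When this holds, \eqref{eq:product} vanishes at an integer $k\geq0$ exactly if some $\alpha$ has $\nu_\alpha=-1$ and $\mu_\alpha=2k+1$. In that event $8k+4\leq\mu_\alpha d_\alpha\leq m$ by~\eqref{eq:four}. The theorem now follows from Proposition~\ref{prop:mult}.
\end{proof}

\begin{remark}
Using a trace pairing to discard non-invertible maps between indecomposable modules is a classical device, going back to Dickson's description of the radical; see also~\cite{BC}. The additional ingredient here is~\eqref{eq:product}, which detects the parity of the individual multiplicities.
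\end{remark}

\begin{remark}\label{rem:KR}
By~\eqref{eq:defect}, condition~\eqref{eq:rank} means that $G^\top$ is obtained from $G$ by a constant similarity. For $m\leq3$ it is the whole test. It already implies the Khatri-Rao condition of~\cite{TS}. Indeed, uniqueness of minimal realizations then gives a non-singular block-diagonal $Q$ with $PQ=QP^\top$. In the real Jordan basis of $P$, this $Q$ has no blocks coupling disjoint spectra, and its remaining blocks form a non-zero kernel vector of the Khatri-Rao product.
\end{remark}

\begin{corollary}
Symmetrizability can be decided with $O(n^3m+nm^6)$ arithmetic operations and zero tests. For rational data, the problem lies in \textnormal{NC}.
\end{corollary}
\begin{proof}
The Markov parameters cost $O(n^3m+n^2m^2)$ operations, which is within the bound. The five spaces are kernels of matrices with $O(nm^2)$ rows and $m^2$ columns, and cost $O(nm^6)$. A valid $\Gamma_\pm^\dagger$ is obtained by inverting a maximal non-singular submatrix and padding with zeros. The remaining steps cost $O(m^6)$.

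The test has a constant number of stages. Each consists of independent computations of matrix products, powers, kernels, ranks, maximal non-singular submatrices, inverses or determinants. Over $\mathbb Q$, all of these are in NC~\cite{BGH,Mul}.
\end{proof}

The next result quantifies the genericity statement of~\cite{TS} and shows that it holds precisely when $n,m\geq2$.

\begin{theorem}\label{thm:codim}
The minimal system matrices of symmetrizable systems form a semialgebraic subset of $\R^{(n+m)\times(n+m)}$ of codimension $(n-1)(m-1)$.
\end{theorem}
\begin{proof}
Let $N=n+m$. Consider all pairs $(P,Q)$ in which $Q$ is a symmetrizer of $(P,\Pi)$ with unit Frobenius norm. They are parametrized by $Q$ and the arbitrary symmetric matrix $PQ$. So they form a semialgebraic manifold of dimension
$$
\tfrac12n(n+1)+\tfrac12m(m+1)-1+\tfrac12N(N+1)=N^2-(n-1)(m-1).
$$
This bounds the dimension of its projection to $P$ from above.

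Let $P_0$ have ones on the two diagonals next to the main diagonal and zeros elsewhere. It is minimal and has the symmetrizer $I$. Any $Q\in\cX_+$ commutes with $P_0$ and $\Pi$, and hence with $\Pi P_0(I-\Pi)=e_{n+1}e_n^\top$. Thus $e_n$ and $e_{n+1}$ lie in one eigenspace of $Q$. This eigenspace is $P_0$-invariant, so it is $\R^N$, and $\dim\cX_+=1$.

Minimality and the inequality $\dim\cX_+\leq1$ persist near $P_0$. The projection is therefore injective near $(P_0,I/\sqrt N)$, with minimal images, and the bound is attained.
\end{proof}

\section{Signatures}\label{sec:sig}
To find the attainable pairs, we first construct one symmetrizer together with a finest splitting of it. We then show that changing the signs of its parts accounts for all other symmetrizers.

Let $\bM$ be a real tuple of size $N$, with real bases $X_1,\dots,X_p$ of $\cX_+$ and $Y_1,\dots,Y_q$ of $\cY_+$. For $z=(x,y)\in\C^{p+q}$ put
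$$
X(z)=\sum_a x_aX_a,\qquad Y(z)=\sum_b y_bY_b,\qquad E(z)=X(z)Y(z).
$$
Let $\rho(z)$ be the number of distinct non-zero eigenvalues of $E(z)$. The Hankel matrix
$$
\mathcal H(z)=\bigl(\tr E(z)^{a+b-1}\bigr)_{a,b=1}^N
$$
equals $V\diag(d_\lambda\lambda)V^\top$, where $\lambda$ runs over these eigenvalues, $d_\lambda$ is the algebraic multiplicity, and $V=(\lambda^{a-1})_{a,\lambda}$. Hence $\rho(z)=\Rank\mathcal H(z)$, and the leading minor of $\mathcal H(z)$ of order $\rho(z)$ is non-zero. Consider the following search.
\begin{quote}
Start at $z=0$. While some point of $\{0,1,\dots,N^2\}^{p+q}$ differs from $z$ in at most two coordinates and has a larger value of $\rho$, move to that point.
\end{quote}
It stops after at most $N$ moves. Related ideas are the search with small coefficients for regular elements of Lie algebras in~\cite{GIR}, and the use of Fitting decompositions for module isomorphism in~\cite{BL}. The next lemma shows that the search cannot stop too early.

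\begin{lemma}\label{lem:search}
Let $\bM$ be symmetrizable and let $z$ be the final point of the search. Then $E(z)$ is non-singular, and the restriction of $\bM$ to each complex generalized eigenspace of $E(z)$ is symmetrizable of length one.
\end{lemma}
\begin{proof}
Write $X,Y,E$ for the values at $z$. Since $EX=XE^\top$ and $YE=E^\top Y$, the spectral projections of $E$ give decompositions
$$
\bM=\bigoplus_\lambda\bM_\lambda,\qquad X=\bigoplus_\lambda X_\lambda,\qquad Y=\bigoplus_\lambda Y_\lambda.
$$
For $\lambda\neq0$, the block $X_\lambda$ is a symmetrizer of $\bM_\lambda$.

Suppose that the lemma fails at an eigenvalue $\lambda$ of multiplicity $d$. For $z'$ near $z$, let $s_j(z')$ be the sum of the $j$th powers of the $d$ eigenvalues of $E(z')$ near $\lambda$. These functions are holomorphic, being contour integrals of $\zeta^j\tr(\zeta I-E(z'))^{-1}$. There are two cases.

\emph{Case 1: $\lambda=0$.} Put $v=s_1$. By cancellation, $\bM_0$ has a symmetrizer $W$. Replace $(X_0,Y_0)$ by $(X_0+tW,Y_0+tW^{-1})$ and keep the other blocks. Along this line, the coefficient of $t^2$ in $v$ is $d\neq0$.

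\emph{Case 2: $\lambda\neq0$ and $\bM_\lambda$ has length at least two.} Put $v=ds_2-s_1^2$. The tuple $\bM_\lambda$ is a direct sum of two symmetrizable tuples of positive size. So it has a symmetrizer $W$ and commutes with a projection $F$ of some rank $f$, where $0<f<d$ and $FW=WF^\top$. Let $R$ be a polynomial square root of $X_\lambda W^{-1}$. Then $R$ commutes with $\bM_\lambda$, $RW=WR^\top$ and $X_\lambda=RWR^\top$. The matrix
$$
Y'=R^{-\top}W^{-1}FR^{-1}
$$
lies in the space $\cY_+$ of $\bM_\lambda$, and $X_\lambda Y'=RFR^{-1}$. Replace $Y_\lambda$ by $Y_\lambda+tY'$. Along this line, the coefficient of $t^2$ in $v$ is $df-f^2\neq0$.

In both cases the Hessian of $v$ at $z$ is non-zero. Hence $\partial_a\partial_bv(z)\neq0$ for some coordinates $a,b$, possibly equal. There are thus points $z'$ arbitrarily near $z$, differing from $z$ only in these coordinates, with $v(z')\neq0$. At such a point, the cluster near $\lambda$ contains a non-zero eigenvalue in Case~1, and two distinct non-zero eigenvalues in Case~2. Every other non-zero eigenvalue of $E$ still has an eigenvalue of $E(z')$ nearby. Consequently $\rho':=\rho(z')>\rho(z)$.

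The leading minor of $\mathcal H$ of order $\rho'$ is non-zero at $z'$ and has degree at most $\rho'^2\leq N^2$ in each coordinate. It is therefore non-zero for some choice of the coordinates $a,b$ in $\{0,\dots,N^2\}$, with the other coordinates as in $z$. This gives a further move, a contradiction.
\end{proof}

Given a real symmetrizer $Q$, consider the real space
$$
\cJ=\cX_+Q^{-1}=\{E\in\cC\mid EQ=QE^\top\}.
$$
It is closed under real polynomials and under $(F,E)\mapsto FEF$. A non-zero projection $F\in\cJ$ is \emph{primitive} if $F\cJ F$ contains no projection other than $0$ and $F$. Any other projection would split the restriction of $\bM$ to $\col(F)$ into two symmetrizable tuples. So $F$ is primitive whenever this restriction has length one.

The following lemma is a form of the law of inertia for systems of forms and linear maps~\cite{Ser}. We include a direct proof.

\begin{lemma}\label{lem:sign}
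Let $F_1,\dots,F_r\in\cJ$ be mutually annihilating primitive projections with sum $I$. The real symmetrizers of $\bM$ are exactly the matrices
$$
U\Bigl(\sum_{j=1}^r\epsilon_jF_jQ\Bigr)U^\top,\qquad \epsilon_j=\pm1,\quad U\in\cC\text{ real and non-singular}.
$$
\end{lemma}
\begin{proof}
In an adapted basis, $\bM=\bigoplus_j\bM_j$ and $Q=\bigoplus_jW_j$. The displayed matrices are then clearly symmetrizers.

Conversely, let $Q'$ be a real symmetrizer. The map $\Phi\mapsto\Phi^\sharp=W_1\Phi^\top Q'^{-1}$ is a bijection from $\Hom(\bM_1,\bM)$ to $\Hom(\bM,\bM_1)$. The bilinear form $\tr(\Psi^\sharp\Phi)$ is symmetric. It is non-zero, as one sees by taking for $\Phi$ the inclusion of the first summand and for $\Psi^\sharp$ the projection onto it. Hence there is a $\Phi$ for which $E=\Phi^\sharp\Phi$ has non-zero trace.

The matrix $E$ commutes with $\bM_1$ and satisfies $EW_1=W_1E^\top$. So do its real spectral projections. By primitivity, the spectrum of $E$ is a single non-zero real number or a single non-real conjugate pair. Thus $\epsilon_1E=R^2$ for a sign $\epsilon_1$ and a non-singular real polynomial $R$ in $E$.

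Put $\Psi=\Phi R^{-1}$. Then $\Psi^\sharp=R^{-1}\Phi^\sharp$ and $\Psi^\sharp\Psi=\epsilon_1I$. It follows that $\R^N=\col(\Psi)\oplus\ker(\Psi^\sharp)$, and both subspaces are invariant. By Proposition~\ref{prop:KS}, the restriction of $\bM$ to $\ker(\Psi^\sharp)$ is similar to $\bM'=\bigoplus_{j\geq2}\bM_j$. Choose a basis matrix $\Psi'\in\Hom(\bM',\bM)$ of this kernel. Then $U=[\Psi\;\,\Psi']\in\cC$ is non-singular, with
$$
\Psi^\top Q'^{-1}\Psi=\epsilon_1W_1^{-1},\qquad \Psi^\top Q'^{-1}\Psi'=0.
$$
Therefore $U^{-1}Q'U^{-\top}=\epsilon_1W_1\oplus Q''$, where $Q''$ is a symmetrizer of $\bM'$. Induction on $r$ completes the proof.
\end{proof}

\begin{theorem}\label{thm:sig}
Let $P$ be a minimal system matrix of a symmetrizable system. There are vectors $\sigma_1,\dots,\sigma_r\in\mathbb Z^2$, with $r\leq n+m$, such that the set of attainable pairs is
\begin{equation}\label{eq:sums}
\{\pm\sigma_1\pm\sigma_2\pm\dots\pm\sigma_r\}.
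\end{equation}
If $P$ is rational, a deterministic algorithm computes these vectors, the set~\eqref{eq:sums}, and for each pair in this set a rational symmetrizer of $\mathbf P$ with that value of $\sigma$. Its running time is polynomial in the bit length of $P$.
\end{theorem}
\begin{proof}
Run the search for $\bM=\mathbf P$ and $N=n+m$, and put $Q=X(z)$ and $E=E(z)$. By Lemma~\ref{lem:search}, $Q$ is a symmetrizer. Also $E\in\cJ$.

\emph{Primitive projections.} The spectral projection of a real eigenvalue of $E$ is primitive by Lemma~\ref{lem:search}. Now let $F$ be the real spectral projection of a non-real pair $\lambda,\bar\lambda$, and let $d=\Rank F$. The restriction of $\mathbf P$ to $\col(F)$ has length two. Consider the quadratic form
$$
\phi(Z)=d\tr(Z^2)-(\tr Z)^2,\qquad Z\in F\cJ F.
$$
A projection of rank $f$ with $0<f<d$ has $\phi=f(d-f)>0$. So $F$ is primitive if $\phi$ is negative semidefinite.

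Otherwise, choose $Z$ with $\phi(Z)>0$. Its complex generalized eigenspaces in $\col(F)$ carry symmetrizable tuples, so there are at most two of them. There are exactly two, since $\phi(Z)\neq0$. If the eigenvalues are $\zeta_1,\zeta_2$ with multiplicities $d_1,d_2$, then
$$
\phi(Z)=d_1d_2(\zeta_1-\zeta_2)^2.
$$
Positivity excludes a non-real conjugate pair, so $\zeta_1$ and $\zeta_2$ are real. Their spectral projections lie in $F\cJ F$ and have sum $F$. Both restrictions have length one, so both projections are primitive. We replace $F$ by these two.

This produces $F_1,\dots,F_r$ as in Lemma~\ref{lem:sign}. Put
$$
\sigma_j=\sigma(F_jQ),\qquad Q_\epsilon=\sum_j\epsilon_jF_jQ.
$$
The $F_j$ commute with $\Pi$, so an adapted basis can be chosen within $\R^n$ and $\R^m$ separately. Hence $\sigma(Q_\epsilon)=\sum_j\epsilon_j\sigma_j$. Every non-singular real $U\in\cC$ is block diagonal as well, so congruence by $U$ preserves $\sigma$. Lemma~\ref{lem:sign} and Proposition~\ref{prop:TS} now give~\eqref{eq:sums}.

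\emph{Running time.} For rational $P$, the spaces $\cX_+$ and $\cY_+$ have rational bases of polynomial bit length. Each step of the search evaluates $O(N^8)$ ranks at points with coordinates at most $N^2$. So $Q$ and $E$ are found in polynomial time.

We treat each real eigenvalue and each conjugate pair of $E$ separately. Its projection has entries in $\mathbb Q(\lambda,\bar\lambda)\cap\R$, a field of degree at most $N^2$. Diagonalizing $\phi$ by congruence finds $Z$ over the same field, if it exists. The numbers $\zeta_1,\zeta_2$ lie in an extension of degree at most two. Thus each $F_j$ and $\sigma_j$ comes from a bounded number of stages of factorization, root isolation, linear algebra and sign determination, in a number field of degree $O(N^2)$. These operations take polynomial time~\cite{Len,BPR}.

The set~\eqref{eq:sums} is built by adding $\pm\sigma_j$ for one $j$ at a time, keeping one sign vector for each partial sum. There are never more than $(2n+1)(2m+1)$ partial sums.

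\emph{Rational certificates.} Since $(\sum_j\epsilon_jF_j)^2=I$, we have $Q_\epsilon^{-1}=Q^{-1}\sum_j\epsilon_jF_j$. We can therefore compute a polynomially bounded integer $\beta$ with $\|Q_\epsilon^{-1}\|_2\leq2^\beta$ for all $\epsilon$. Approximating each $F_jQ$ separately gives a rational matrix within $2^{-\beta-1}$ of $Q_\epsilon$ in the Frobenius norm. No common field for the $F_j$ is needed.

Project this matrix orthogonally onto the rational subspace $\cX_+$. The result $\tilde Q$ is rational, and the error does not increase. Every matrix on the segment from $Q_\epsilon$ to $\tilde Q$ is non-singular, symmetric and block diagonal. Hence $\tilde Q$ is a symmetrizer with $\sigma(\tilde Q)=\sigma(Q_\epsilon)$.
\end{proof}

\section{Limits of symmetrizable systems}\label{sec:near}
Assume now that $A$ is Hurwitz, and define
$$
\delta(G)=\inf\{\|G-H\|_\infty\mid H\text{ is stable and symmetrizable, of any order}\}.
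$$
We call a real tuple \emph{layered} if it has a chain of invariant subspaces $0=U_0\subset U_1\subset\dots\subset U_r=\R^N$ such that the tuples induced on the quotients $U_a/U_{a-1}$ are symmetrizable. The next proof uses the degeneration of quadratic forms familiar from the theory of complete quadrics~\cite{DP}.

\begin{theorem}\label{thm:closure}
For a stable system $G$ with minimal system matrix $P$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\delta(G)=0$.
\item[(ii)] $\mathbf G$ is layered. That is, some $K^{-1}G(s)K$ is block upper triangular with symmetric systems on its diagonal.
\item[(iii)] $P$ is a limit of minimal system matrices of symmetrizable systems of order $n$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i)$\Rightarrow$(ii). Let $H_l\to G$ be symmetrizable. Write a symmetrizer of $H_l$ as $O_l\diag(\lambda_{l1},\dots,\lambda_{lm})O_l^\top$, with $O_l$ orthogonal and $|\lambda_{l1}|\geq\dots\geq|\lambda_{lm}|>0$. Along a subsequence, $O_l\to O$ and $\lambda_{lb}/\lambda_{la}\to c_{ab}$ for all $a\leq b$. In the limit, $\hat G=O^\top GO$ satisfies
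$$
\hat G_{ba}=c_{ab}\hat G_{ab},\qquad c_{ab}=c_{a,a+1}\cdots c_{b-1,b}\qquad(a<b).
$$
Cut the index set after each $a$ with $c_{a,a+1}=0$. Then $\hat G$ is block upper triangular. The diagonal block that starts at index $a$ has the symmetrizer $\diag(c_{ab})_b$, where $b$ runs over the block.

(ii)$\Rightarrow$(iii). We first show that $\mathbf P$ is layered. Let $(U_a)$ be a chain for $\mathbf G$ and put $V_a=\sum_{k\geq0}A^kBU_a$. The subspaces $V_a\oplus U_a$ are invariant under $\mathbf P$, and the last is $\R^{n+m}$ by controllability. On each quotient, $P$ induces a possibly non-minimal realization of the corresponding diagonal block of $G$.

Let $\mathcal N$, $\mathcal R$ and $\mathcal U$ be the unobservable subspace, the reachable subspace and the input space of that realization. Refine the chain by the invariant subspaces
$$
\mathcal N\oplus0\subseteq(\mathcal N+\mathcal R)\oplus\mathcal U.
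$$
The middle quotient is a minimal realization of the block. Its tuple is symmetrizable by Proposition~\ref{prop:TS}, or directly if it has no states. The two outer quotients have the form $(A',0)$. They are symmetrizable by Frobenius' theorem that every real square matrix has a real symmetrizer~\cite{Taussky}. Thus $\mathbf P$ is layered.

Choose a basis of eigenvectors of $\Pi$ adapted to the refined chain. Then $\Pi$ is diagonal, $P=(P_{ab})$ is block upper triangular, and each $(P_{aa},\Pi_{aa})$ has a symmetrizer $W_a$. Define $P(t)$ by replacing the zero blocks below the diagonal with
$$
P_{ba}(t)=t^{b-a}W_bP_{ab}^\top W_a^{-1},\qquad a<b.
$$
For $t\neq0$, the matrix $\bigoplus_at^aW_a$ is a symmetrizer of $(P(t),\Pi)$. Back in the original basis, $P(t)\to P$ as $t\to0$, and $P(t)$ is minimal for small $t$.

(iii)$\Rightarrow$(i). Stability is an open condition, and on stable realizations the transfer function depends continuously on $P$ in the $H_\infty$ norm.
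\end{proof}

Although symmetrizability is easy to decide, the existence of such a chain is not. We encode polynomial equations in invariant subspaces, an idea also used in~\cite{Reineke}.

\begin{theorem}\label{thm:hard}
Given a stable minimal realization with rational entries, it is \textnormal{NP}-hard to decide whether $\delta(G)=0$. Consequently, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm approximates $\delta(G)$ within any multiplicative factor.
\end{theorem}
\begin{proof}
We reduce from the NP-complete problem positive one-in-three satisfiability~\cite{Schaefer}. Given triples from $\{1,\dots,h-1\}$, it asks for signs $v_1,\dots,v_{h-1}$ with exactly one $+1$ in each triple. Let $\Theta_1,\dots,\Theta_g\in\R^{h\times h}$ list the matrices
$$
e_ae_b^\top-e_be_a^\top\quad(a<b),\qquad e_ae_a^\top-e_he_h^\top\quad(a<h),\qquad \theta\theta^\top,
$$
with one vector $\theta=e_a+e_b+e_c+e_h$ for each triple $\{a,b,c\}$. The instance is satisfiable if and only if
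\begin{equation}\label{eq:bil}
\text{there are non-zero }u,v\in\R^h\text{ with }u^\top\Theta_kv=0\text{ for all }k.
\end{equation}
Indeed, the first group of equations makes $u$ parallel to $v$. The second lets us scale $v$ to a sign vector with $v_h=1$. The third then says $v_a+v_b+v_c=-1$.

\emph{Step 1: a flag problem.} Define a tuple $\mathbf R$ of size $2h$ by
$$
R_0=0_h\oplus I_h,\qquad R_k=\begin{bmatrix}0&\Theta_k\\0&0\end{bmatrix}\quad(1\leq k\leq g),\qquad R_{g+1}=0.
$$
Let $w\in\{0,1\}^{2h}$ consist of $h-1$ zeros, a one, a zero and $h-1$ ones, in that order. Call a chain of $\mathbf R$-invariant subspaces $U_0\subset\dots\subset U_{2h}$ a \emph{$w$-flag} if $\dim U_a=a$ and $R_0$ acts on $U_a/U_{a-1}$ as $w_a$.

We claim that a $w$-flag exists if and only if \eqref{eq:bil} holds. In a $w$-flag, invariance under $R_0$ gives $U_h=u^\perp\oplus\R v$ with $u,v\neq0$. Invariance under $R_k$ then gives $u^\top\Theta_kv=0$. Conversely, given~\eqref{eq:bil}, take a basis of $u^\perp\oplus0$, then $(0,v)$, then $(u,0)$, and complete the basis within $0\oplus\R^h$. The spans of its initial segments form a $w$-flag.

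\emph{Step 2: a tuple that is layered exactly when a $w$-flag exists.} Define $\mathbf S$, also of size $2h$, by $S_0=\diag(w)$ and $S_1=\dots=S_g=0$, with $S_{g+1}$ the upper triangular nilpotent Jordan block. Let $\mathbf T$ be the tuple of size $8h$ with members
$$
(E\otimes I)\oplus(E^\top\otimes I),\qquad (I_2\otimes R_k)\oplus(I_2\otimes S_k)\quad(0\leq k\leq g+1),
$$
where $E$ runs over the four $2\times2$ matrix units $E_{ab}$. We have
$$
(E_{11}\oplus E_{11})(E_{12}\oplus E_{21})=E_{12}\oplus0,
$$
and likewise with the indices exchanged. So the first four members generate all matrices $(E\otimes I)\oplus(E'\otimes I)$ with $E,E'\in\R^{2\times2}$. The invariant subspaces of $\mathbf T$ are therefore the spaces $(\R^2\otimes U)\oplus(\R^2\otimes U')$, with $U$ invariant under $\mathbf R$ and $U'$ under $\mathbf S$. The tuple $\mathbf T'$ on a quotient of two such spaces has the same form as $\mathbf T$, built from the induced tuples $\mathbf R'$ and $\mathbf S'$.

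Let $X=(X_{ab})_{a,b=1}^2$ lie in the space $\cX_+$ of $\mathbf T'$. Then $(E\otimes I)X_{11}=X_{11}(E^\top\otimes I)$ for every $E\in\R^{2\times2}$. Applying this to two factors and to their product gives
$$
\bigl((EE'-E'E)\otimes I\bigr)X_{11}=0.
$$
The commutator of $E_{12}$ and $E_{21}$ is invertible, so $X_{11}=0$. Similarly $X_{22}=0$. The remaining equations say that $X_{12}=I_2\otimes Z$ with $R_k'Z=ZS_k'^\top$ for all $k$. Hence $\mathbf T'$ is symmetrizable if and only if $\mathbf R'$ and $\mathbf S'^\top$ have the same size and are similar.

Suppose that $\mathbf T$ is layered. The invariant subspaces of $\mathbf S$ are the spans of initial coordinate vectors, so in each layer $S'_{g+1}$ is a single nilpotent Jordan block. Its transpose is similar to $R'_{g+1}=0$. Thus $\mathbf R'$ and $\mathbf S'$ have size one, and in the $a$th layer $R_0'=S_0'=w_a$. This gives a $w$-flag.

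Conversely, pair a $w$-flag with the coordinate flag of $\mathbf S$. All $R_k$ and $S_k$ with $k\geq1$ are nilpotent. So in the $a$th layer both $\mathbf R'$ and $\mathbf S'$ equal $(w_a,0,\dots,0)$, and $\mathbf T$ is layered.

\emph{Step 3: the system.} List the members of $\mathbf T$ as $T_1,T_2,\dots$, and put
$$
G(s)=\sum_k\frac{T_k}{s+k}.
$$
This system is stable, and rank factorizations of the $T_k$ give a rational minimal realization in polynomial time. Its Markov parameters span the same space as the $T_k$. Hence $\mathbf G$ is layered if and only if $\mathbf T$ is. By Theorem~\ref{thm:closure}, $\delta(G)=0$ exactly when the instance is satisfiable. Finally, any multiplicative approximation distinguishes $\delta(G)=0$ from $\delta(G)>0$.
\end{proof}

\section{Examples}\label{sec:ex}
The first two examples show that no condition of Theorem~\ref{thm:rank} can be omitted. The third illustrates Theorem~\ref{thm:sig}.

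\subsection{A triangular system}
Let
$$
G(s)=\begin{bmatrix}\frac1{s+1}&\frac1{s+2}\\0&\frac1{s+3}\end{bmatrix}.
$$
Its Markov parameters span the upper triangular matrices. Thus $\cC=\R I$, $\cX_+=\R e_1e_1^\top$, $\cY_+=\R e_2e_2^\top$ and $\cX_-=\cY_-=0$. The left side of~\eqref{eq:rank} is $0$ and the right side is $1$, while \eqref{eq:det} is vacuous. So $G$ is not symmetrizable. Nevertheless $\delta(G)=0$ by Theorem~\ref{thm:closure}, which shows that a nearest symmetrizable system need not exist.

\subsection{Systems similar to their transposes}\label{ex:parity}
Let $T_1,\dots,T_6$ be a basis of the space of matrices
$$
\begin{bmatrix}F&bJ\\cJ&F^\top\end{bmatrix},\qquad F\in\R^{2\times2},\quad b,c\in\R,\quad J=\begin{bmatrix}0&1\\-1&0\end{bmatrix},
$$
and put $G_0(s)=\sum_jT_j/(s+j)$. Only scalar matrices commute with all the $T_j$, and the skew-symmetric matrix $W=J\otimes I_2$ satisfies $T_jW=WT_j^\top$. The tuple of $G_0$ is therefore indecomposable, with $d=4$ and $\nu=-1$.

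For $8k+4\leq m$, take the direct sum of $2k+1$ copies of $G_0$ and a zero system of size $m-8k-4$. It satisfies~\eqref{eq:rank}, and so passes the Khatri-Rao test by Remark~\ref{rem:KR}. By~\eqref{eq:product}, it violates~\eqref{eq:det} for this value of $k$ and for no other.

\subsection{Repeated and non-real eigenvalues}
Let $G(s)=\diag(1,1,-1)/(s+1)$. Up to a permutation, $P$ is the direct sum of the matrices $\left[\begin{smallmatrix}-1&1\\c&0\end{smallmatrix}\right]$ for $c=1,1,-1$. It has both repeated and non-real eigenvalues, so the linear programs of~\cite{TS} do not apply. The space $\cX_+$ of each summand is spanned by $\diag(c,1)$. The three projections onto the summands are thus primitive, with $\sigma_1=\sigma_2=(1,1)$ and $\sigma_3=(-1,1)$. The attainable pairs are
$$
\pm(1,3),\qquad\pm(3,1),\qquad\pm(-1,1).
$$
Each of $\Sigma_e=I$ and $\Sigma_i=-I$ can be achieved, but not both at once.

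\section{Conclusion}\label{sec:conc}
Symmetrizability is decided by ranks and determinants built from the Markov parameters, for any eigenvalue structure. For rational minimal realizations, all attainable signatures can be found and certified in polynomial time, despite the non-convexity of the problem. In contrast, it is NP-hard to decide whether a stable system can be approximated arbitrarily well by symmetrizable ones.

The algorithms use exact arithmetic, and we have not studied their behavior under rounding. The hardness result concerns multiplicative error. It leaves open the complexity of estimating $\delta(G)$ to a prescribed additive accuracy.

\begin{thebibliography}{99}
\bibitem{BPR} S. Basu, R. Pollack and M.-F. Roy, \emph{Algorithms in Real Algebraic Geometry}, 2nd ed., Springer, 2006.
\bibitem{BC} D. J. Benson and J. F. Carlson, ``Nilpotent elements in the Green ring,'' \emph{J. Algebra} 104 (1986).
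\bibitem{BF} K. Bongartz and S. Friedland, ``Complete invariants for simultaneous similarity,'' arXiv:2601.00379, 2026.
\bibitem{BGH} A. Borodin, J. von zur Gathen and J. Hopcroft, ``Fast parallel matrix and GCD computations,'' \emph{Information and Control} 52 (1982).
\bibitem{BL} P. A. Brooksbank and E. M. Luks, ``Testing isomorphism of modules,'' \emph{J. Algebra} 320 (2008).
\bibitem{DP} C. De Concini and C. Procesi, ``Complete symmetric varieties,'' in \emph{Invariant Theory}, Lecture Notes in Math. 996, Springer, 1983.
\bibitem{DKMV} H. Derksen, I. Klep, V. Makam and J. Vol\v{c}i\v{c}, ``Ranks of linear matrix pencils separate simultaneous similarity orbits,'' \emph{Adv. Math.} 415 (2023).
\bibitem{GIR} W. de Graaf, G. Ivanyos and L. R\'onyai, ``Computing Cartan subalgebras of Lie algebras,'' \emph{Appl. Algebra Engrg. Comm. Comput.} 7 (1996).
\bibitem{IQ} G. Ivanyos and Y. Qiao, ``Algorithms based on $*$-algebras, and their applications to isomorphism of polynomials with one secret, group isomorphism, and polynomial identity testing,'' \emph{SIAM J. Comput.} 48 (2019).
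\bibitem{Lam} T. Y. Lam, \emph{A First Course in Noncommutative Rings}, 2nd ed., Springer, 2001.
\bibitem{Len} H. W. Lenstra, Jr., ``Algorithms in algebraic number theory,'' \emph{Bull. Amer. Math. Soc.} 26 (1992).
\bibitem{Mul} K. Mulmuley, ``A fast parallel algorithm to compute the rank of a matrix over an arbitrary field,'' \emph{Combinatorica} 7 (1987).
\bibitem{PBR} R. Pates, C. Bergeling and A. Rantzer, ``On the optimal control of relaxation systems,'' \emph{58th IEEE Conference on Decision and Control}, 2019.
\bibitem{QSS} H.-G. Quebbemann, W. Scharlau and M. Schulte, ``Quadratic and Hermitian forms in additive and abelian categories,'' \emph{J. Algebra} 59 (1979).
\bibitem{Reineke} M. Reineke, ``Every projective variety is a quiver Grassmannian,'' \emph{Algebr. Represent. Theory} 16 (2013).
\bibitem{Schaefer} T. J. Schaefer, ``The complexity of satisfiability problems,'' \emph{10th ACM Symposium on Theory of Computing}, 1978.
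\bibitem{SSC} A. van der Schaft, R. Sepulchre and T. Chaffey, ``Symmetry in linear physical systems,'' arXiv:2504.02062, 2025.
\bibitem{Ser} V. V. Sergeichuk, ``Classification problems for systems of forms and linear mappings,'' \emph{Math. USSR-Izv.} 31 (1988).
\bibitem{TS} H. Taghavian and J. Sj\"olund, ``Symmetrizable systems,'' arXiv:2411.06887, 2024.
\bibitem{Taussky} O. Taussky, ``The role of symmetric matrices in the study of general matrices,'' \emph{Linear Algebra Appl.} 5 (1972).
\bibitem{Willems} J. C. Willems, ``Realization of systems with internal passivity and symmetry constraints,'' \emph{J. Franklin Inst.} 301 (1976).
\end{thebibliography}
\end{document}
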